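# Perfect sampling of truncated normal fields at every temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a normal law conditioned on a box, with finitely many coordinates or with coordinates indexed by a lattice. The precision matrix is positive semidefinite and of finite range. Assume that the sides of the box have bounded length, or that the matrix is uniformly positive. We construct a stationary Gibbs sampler by coupling from the past, in which each coordinate has a coupling time with an exponential tail, uniformly in the size of the lattice. No condition on the temperature or on the signs of the interactions is needed. This gives uniqueness of the field, a finitary coding, and an exact sampler with bounded expected cost per lattice site.

## 1. Introduction

Probit and tobit models, and their spatial versions, require draws of a latent normal vector whose coordinates lie in given intervals. In statistical mechanics the same laws describe an interface confined by hard walls. In both settings the number of coordinates is large or infinite, and the usual tool is the Gibbs sampler (Geweke (1991), Robert (1995)).

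Fernández, Ferrari and Grynberg (2007), FFG below, built a stationary Gibbs sampler in a bounded box of $\mathbb R^d$ by coupling from the past (Propp and Wilson (1996)). Their main theorem assumes that a backward coupling time is finite. It concludes that the process has the target law as its marginal and unique invariant measure, and it bounds the speed of convergence by the tail of that time. Their estimate of the coupling time is exponential in $d$. For an infinite lattice they sketch an argument that needs short intervals or high temperature. The aim of this paper is to remove these restrictions for normal laws.

Let $S$ be a finite or countable set of sites. Let $A$ be a symmetric positive semidefinite matrix indexed by $S$, with $A_{kk}=1$, and put $J=I-A$. Sites $j,k$ are neighbors if $J_{jk}\ne0$. Let $V(r)$ be the largest size of a ball of radius $r$ in this graph. We assume that $V(r)<\infty$ and $r^{-1}\log V(r)\to0$. This covers every finite $S$ and every finite-range matrix on $\mathbb Z^\nu$.

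The box is $\mathcal B=\prod_kB(k)$, where $B(k)$ is a closed interval of length $w_k\in(0,\infty]$ containing $0$. Fix $h\in\mathbb R^S$ and a number $b\ge\sup_k|h_k|$. A *field* is a law on $\mathcal B$ under which each $x_k$, given the other coordinates, is $\mathcal N(h_k+(Jx)_k,1)$ conditioned on $B(k)$. After a translation and a rescaling, every finite-dimensional normal law truncated to a box is a field. A law is *tempered* if $\sup_k\mathbb Ex_k^2<\infty$.

Our hypothesis is that, for some $c\in(0,1]$ and $w<\infty$,
$$
x'Ax+\sum_{k:\,w_k\le w}x_k^2\ \ge\ c\,|x|^2\qquad\text{for all finitely supported }x. \tag{1}
$$
It holds if the lengths $w_k$ are bounded, even for singular $A$. It also holds for every box, orthants included, if $A\succeq cI$.

Under (1) we obtain a stationary Gibbs sampler with a coupling time $\tau(t,k)$ for each time and site, and
$$
\mathbb P(\tau(t,k)<s)\le\rho^{(t-s)/2-T}
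$$
for explicit $\rho<1$ and $T$ (Theorem 1). On a lattice these constants do not depend on the volume. A finite window of the field can be sampled exactly at an expected cost linear in its size (Theorem 2). The sampler has a periodic schedule, and when the graph is not bipartite it includes one latent variable per edge. For the random-scan sampler of FFG we prove exponential convergence (Theorem 3). In a bounded box of $\mathbb R^d$ this gives a coupling time polynomial in $d$.

The closest earlier results are the following. Ferrari and Grynberg (2008) proved uniqueness for bounded spins with ferromagnetic gradient interactions. Faipeur (2024) obtained a finitary coding with exponential tails for a truncated nearest-neighbor model under a high-noise condition. Wilson (2000), Gibbs (2004) and Huber (2007) treated finite autonormal models by monotone couplings. Spinka (2020), Feng, Guo and Yin (2022) and Anand and Jerrum (2022) derive codings or perfect samplers from spatial mixing, for finite spin sets.

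Decay of correlations between two walls goes back to McBryan and Spencer (1977). Spectral conditions yield functional inequalities in Bauerschmidt and Bodineau (2019) and in Ascolani, Lavenant and Zanella (2024). The contribution here is exact coalescence and local exact simulation under (1) alone.

Section 2 gives two one-dimensional couplings. Section 3 constructs the stationary process on a bipartite graph, and Section 4 turns it into an algorithm. Section 5 treats general matrices and the random scan. Section 6 compares the results with earlier ones.

## 2. Coupling

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Fix an interval $B=[x_-,x_+]$ of length $w$ containing $0$; its endpoints may be infinite. Let $g_m$ be the law $\mathcal N(m,1)$ conditioned on $B$, and let $Q(m,\xi)$ be its quantile of order $\Phi(\xi)$. If $\xi$ is standard normal, $Q(m,\xi)$ has law $g_m$.

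**Lemma 1.** *For all $m$ and $\xi$,*
$$
0\le\partial_mQ\le1-e^{-w^2/2},\qquad 0\le\partial_\xi Q\le1,\qquad |Q(m,\xi)|\le|m|+|\xi|+1 .
$$

**Proof.** Put $u=\Phi(\xi)$, $y=Q-m$, $y_\pm=x_\pm-m$ and $Z=\Phi(y_+)-\Phi(y_-)$. Then $\Phi(y)=(1-u)\Phi(y_-)+u\Phi(y_+)$. The function $\psi=\varphi\circ\Phi^{-1}$ is concave and nonnegative on $[0,1]$. Differentiation gives
$$
1-\partial_mQ=\frac{(1-u)\varphi(y_-)+u\varphi(y_+)}{\varphi(y)},\qquad
\partial_\xi Q=\frac{Z\psi(u)}{\psi(\Phi(y_-)+uZ)} .
$$
The first ratio is in $[0,1]$ by concavity. So is the second, because $\Phi(y_-)+uZ=Zu+(1-Z)u'$ for some $u'\in[0,1]$. Since $\Phi(Q(0,0))\in[1/4,3/4]$, we have $|Q(0,0)|\le1$, and the third bound follows.

Now let $w<\infty$. Put $v_-=y-y_-$, $v_+=y_+-y$ and
$$
G_-=\int_{-v_-}^0e^{-yv-v^2/2}dv,\qquad G_+=\int_0^{v_+}e^{-yv-v^2/2}dv .
$$
Then $u=G_-/(G_-+G_+)$, so
$$
1-\partial_mQ=\frac{G_+e^{yv_--v_-^2/2}+G_-e^{-yv_+-v_+^2/2}}{G_-+G_+}.
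$$
Let $G^0_\pm$ be the same integrals without the term $v^2/2$. They satisfy $e^{-v_\pm^2/2}G_\pm^0\le G_\pm\le G^0_\pm$. Direct integration gives $G^0_+e^{yv_-}+G^0_-e^{-yv_+}=G^0_-+G^0_+$. Hence the ratio is at least $e^{-(v_-^2+v_+^2)/2}\ge e^{-w^2/2}$. ∎

This coupling brings trajectories together but does not merge them. To merge them we use the catalytic coupler of Breyer and Roberts (2001). Fix a reference mean $\bar m$. Let $\xi,\xi'$ be standard normal and $E$ exponential of mean one, all independent. Put $X=Q(m,\xi)$, $X'=Q(\bar m,\xi')$ and
$$
\hat Q=\begin{cases}X'&\text{if }E\ge(m-\bar m)(X-X'),\\ X&\text{otherwise.}\end{cases} \tag{2}
$$

**Lemma 2.** *The variable $\hat Q$ has law $g_m$. If $E\ge r(r+|\xi|+|\xi'|)$, then $\hat Q=X'$ for every $m$ with $|m-\bar m|\le r$.*

**Proof.** The density of $g_m$ with respect to $g_{\bar m}$ is proportional to $e^{(m-\bar m)x}$. So (2) is an independence Metropolis step for $g_m$, started from $g_m$. By Lemma 1, $|X-X'|\le|m-\bar m|+|\xi|+|\xi'|$. ∎

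## 3. A stationary construction of the Gibbs sampler

In this section and the next the graph is bipartite, with classes $S_0$ and $S_1$. Isolated sites are put in $S_0$. The sampler updates every site of $S_0$ at even times and every site of $S_1$ at odd times. A *sweep* is two consecutive steps. Changing signs on $S_1$ turns $J$ into $-J$, so $A\succeq0$ implies $\|J\|\le1$ in the Euclidean operator norm.

Let $\theta$ be the diagonal matrix with entries $\theta_k=1-e^{-w_k^2/2}$. We assume that
$$
\|\theta^{1/2}J\theta^{1/2}\|\le\rho\qquad\text{for some }\rho\in[1/2,1). \tag{3}
$$
Lemma 5 shows that (1) implies (3). Choose an even $T\ge4$ such that, with $V=V(T)$ and $W=2TV$,
$$
24\,(b+2)\,W^{12}\rho^{T/2}\le1 . \tag{4}
$$
Such a $T$ exists by the growth assumption. Write $\kappa=1/(1-\rho)$. If $|S|=d$, one can take $T=O(\kappa\log(\kappa d(b+2)))$. If $V(r)$ grows at most polynomially, one can take $T=O(\kappa\log(\kappa(b+2)))$, with a constant depending only on the growth bound.

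Put $\varepsilon=\rho^{T-2}\sqrt V$, $L=(b+2)T\sqrt V$ and $\eta=\frac12W^{-10}\rho^{T/2}$. By (4),
$$
6\varepsilon LW\le\eta\le1 . \tag{5}
$$

**The updates.** *Epoch* $n$ consists of the times $(n-1)T<t\le nT$. A *point* is a pair $p=(n,k)$ with $k\in S_0$; it stands for site $k$ at time $nT$. Attach a standard normal variable $\xi(t,k)$ to every update. Attach to every point a further standard normal $\xi'_p$ and an exponential $E_p$. All these variables are independent.

An *ordinary* update gives site $k$ the value $Q_k(m,\xi(t,k))$. Here $m=h_k+(Jx)_k$, $x$ is the current configuration, and $Q_k$ refers to $B(k)$. The *reference trajectory* of epoch $n$ starts from $0$ at time $(n-1)T$ and makes ordinary updates. Let $\bar m_p$ be the mean it uses at $p$.

For $\zeta\in\mathcal B$, let $(\zeta^\zeta_{[s,t]},\,t\ge s)$ start from $\zeta$ at time $s$. It makes ordinary updates, except at the points, where it uses (2) with reference mean $\bar m_p$. Since $\bar m_p$ depends only on earlier variables, Lemma 2 shows that this process is a Gibbs sampler.

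**Good points.** The *parents* of $p=(n,k)$ are the points $(n-1,j)$ with $\operatorname{dist}(j,k)\le T$. Index all the normal variables as $\xi_a$. If $a$ belongs to epoch $n'$ and site $j$, define its *lag*
$$
\ell(a,p)=n-n'\quad\text{if } n'\le n\text{ and }\operatorname{dist}(j,k)\le(n-n'+1)T,
$$
and $\ell(a,p)=\infty$ otherwise. For fixed $p$, at most $W^{\ell+1}$ indices have lag $\ell$. For fixed $a$, at most $W^{\ell+1}$ points do. Set
$$
M_p=\max\Big\{W^2,\ \sup_aW^{-\ell(a,p)}|\xi_a|\Big\}.
$$
Then $M_q\le WM_p$ for every parent $q$ of $p$. Call $p$ *good* if $E_p\ge\eta M_p^2$, and *bad* otherwise. Let $\mathcal B_b=\{\zeta\in\mathcal B:\sup_k|\zeta(k)|\le b\}$.

**Lemma 3.** *Consider a trajectory started at time $s$ from $\mathcal B_b$, and a point $p=(n,k)$.*

*(i) If $s\le nT$, its value at $p$ is at most $2LM_p$ in absolute value.*

*(ii) If $s\le(n-1)T$ and $p$ is good, its value at $p$ is $Q_k(\bar m_p,\xi'_p)$.*

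**Proof.** First let $s\le(n-1)T$. The mean $m$ used at $p$ depends on the configuration at time $(n-1)T$ only through its values at the parents of $p$. Let $y$ be the vector of these values, extended by zero, and let $Y$ be their largest absolute value.

Compare the trajectory started from $y$ with the reference trajectory. By Lemma 1, each ordinary step multiplies the difference of the means by a diagonal matrix $0\preceq\Theta_i\preceq\theta$. Therefore
$$
m-\bar m_p=(J\Theta_{T-1}J\cdots J\Theta_1Jy)_k .
$$
Write $\Theta_i=\theta^{1/2}\Theta_i'\theta^{1/2}$ with $\|\Theta_i'\|\le1$. Then (3) applies to the $T-2$ inner factors $J$, and
$$
|m-\bar m_p|\le\rho^{T-2}|y|\le\varepsilon Y. \tag{6}
$$

Next consider any trajectory making ordinary updates in epoch $n$. Let $u_t$ be the Euclidean norm of its values at time $t$ on the sites of the class of $t$ within distance $nT-t$ of $k$. Lemma 1 and $\|J\|\le1$ give
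$$
u_t\le u_{t-1}+(b+2)\sqrt V\,M_p . \tag{7}
$$
Thus $Q_k(\bar m_p,\xi(nT,k))$ and $Q_k(\bar m_p,\xi'_p)$ are both at most $LM_p$ in absolute value.

If $(n-1)T\le s\le nT$, then $u_s\le b\sqrt V\le LM_p$, and (7) proves (i). For smaller $s$ use induction on $n$. It gives $Y\le2LWM_p$. By (6), Lemma 1 and (5), the value at $p$ is at most $\varepsilon Y+LM_p\le2LM_p$.

For (ii), put $r=2\varepsilon LWM_p$, so that $|m-\bar m_p|\le r\le M_p$. Then $r(r+2M_p)\le\eta M_p^2\le E_p$, and Lemma 2 applies. ∎

A *path* is a sequence of points, each a parent of the preceding one. It is *bad* if all its points are bad.

**Lemma 4.** *A given path $p_1,\dots,p_l$ is bad with probability at most $(W^{-6}\rho^{T/2})^l$. Also $\mathbb EM_p^2\le2W^4$.*

**Proof.** Given the normal variables, the probability is at most $\eta^l\prod_iM_{p_i}^2$. We have
$$
\sum_iM_{p_i}^2\le lW^4+\sum_ac_a\xi_a^2,\qquad c_a=\sum_iW^{-2\ell(a,p_i)} .
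$$
The points lie in different epochs, so $c_a\le2$. Counting indices by their lag gives $\sum_ac_a\le2Wl$. Apply $z\le e^{z-1}$ to $z=M_{p_i}^2/(2W^4)$, and use $\mathbb Ee^{u\xi^2}\le e^{2u}$ for $0\le u\le1/4$. This gives
$$
\mathbb E\prod_iM_{p_i}^2\le(2W^4)^l\exp\big(l/2-l+2l/W^3\big)\le(2W^4)^l .
$$
Finally $2W^4\eta=W^{-6}\rho^{T/2}$. ∎

Given $(t,k)$, let $n=\lfloor(t-1)/T\rfloor$. The *roots* of $(t,k)$ are the points $(n,j)$ with $\operatorname{dist}(j,k)\le T$. Let $l\ge1$ be the least integer such that no bad path of $l$ points starts at a root, and define
$$
\tau(t,k)=(n-l)T .
$$

**Theorem 1.** *Assume (3). Almost surely, for all $t$ and $k$, the time $\tau(t,k)$ is finite and $\zeta^\zeta_{[s,t]}(k)$ takes a single value $\zeta_t(k)$ for all $s\le\tau(t,k)$ and all $\zeta\in\mathcal B_b$.*

*There is exactly one tempered field $\mu$, and it is the only tempered law invariant under a sweep. The process $(\zeta_t,\,t\in\mathbb Z)$ is a Gibbs sampler with law $\mu$ at every time, hence stationary under shifts by sweeps. For finite $\Lambda\subset S$ and $s\le t$,*
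$$
\mathbb P\Big(\zeta^\zeta_{[s,t]}(k)\ne\zeta_t(k)\text{ for some }\zeta\in\mathcal B_b,\ k\in\Lambda\Big)\le\sum_{k\in\Lambda}\mathbb P(\tau(t,k)<s)\le|\Lambda|\,\rho^{(t-s)/2-T}. \tag{8}
$$

**Proof.** *Coalescence.* Suppose that no bad path of $l$ points starts at $p=(n,j)$. We claim that all trajectories started from $\mathcal B_b$ by time $(n-l)T$ agree at $p$. If $p$ is good, this is Lemma 3(ii). Otherwise $l\ge2$, and no bad path of $l-1$ points starts at a parent of $p$. By induction the trajectories agree at the parents, hence at $p$. The value at $(t,k)$ is determined by the values at its roots and the updating variables. So the trajectories agree there when $s\le\tau(t,k)$.

At most $W^i$ paths of $i$ points start at the roots. By Lemma 4, $\mathbb P(l>i)\le\rho^{iT/2}$. Since $nT\ge t-T$, the event $\tau(t,k)<s$ implies $l>(t-s)/T-1$. This proves finiteness and (8).

The limit $\zeta_t$ is a function of the variables up to time $t$ and obeys the updating rule. So it is a Gibbs sampler. The construction commutes with a shift by $T$, so the law of $\zeta_1$ is invariant under $T$ steps. By Lemmas 1, 3(i) and 4, its second moments are bounded in terms of $b$ and $W$.

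*Uniqueness.* Take two tempered laws, both invariant under the same block of sweeps. Run them with ordinary updates and common variables. The computation leading to (6) bounds the difference at $k$ after $t$ steps by $\rho^{t-3}$ times the Euclidean norm of the initial difference on the ball of radius $t$ about $k$. Its second moment is $O(\rho^{2t}V(t))$, which tends to zero. Hence the laws are equal. A field is invariant under every step, because the sites of a class are not neighbors. It remains to find one tempered field.

*Existence.* Restrict the system to a finite set $\Lambda$. It satisfies the same assumptions. The matrix $A+\theta^{-1}-I=\theta^{-1}-J$ is positive definite by (3), and $\theta^{-1}-I$ vanishes on the unbounded coordinates. So $\exp(-x'Ax/2+h'x)$ is integrable on the restricted box and defines a tempered field $\mu_\Lambda$.

By uniqueness, $\mu_\Lambda$ is the law constructed above for the restricted system. Its second moments are therefore bounded uniformly in $\Lambda$. Any weak limit point as $\Lambda\uparrow S$ is tempered. It is a field, since each conditional law depends continuously on finitely many coordinates. ∎

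**Lemma 5.** *Hypothesis (1) implies $\|\theta^{1/2}J\theta^{1/2}\|\le1-\frac c2e^{-w^2/2}$. The norm is at most $1-e^{-w^2/2}$ if all $w_k\le w$, and at most $1-\lambda$ if $A\succeq\lambda I$.*

**Proof.** By the sign symmetry it suffices to bound the quadratic form from above. For a finitely supported unit vector $u$, put $x=\theta^{1/2}u$. Then
$$
1-u'\theta^{1/2}J\theta^{1/2}u=\sum_k(1-\theta_k)u_k^2+x'Ax,\qquad \sum_k(1-\theta_k)u_k^2+|x|^2=1 . \tag{9}
$$
The two special cases follow at once. In general, half of the sum is at least $\frac12e^{-w^2/2}\sum_{w_k\le w}x_k^2$. By (1), this half together with $x'Ax$ is at least $\frac c2e^{-w^2/2}|x|^2$. Add the other half and use the second identity in (9). ∎

**Remark.** If the lengths are bounded, take $b\ge\sup_kw_k$. Then $\mathcal B_b=\mathcal B$ and all initial configurations coalesce. In an unbounded box some restriction is necessary, as the untruncated case shows. The parameter $b$ is free and enters $T$ only through its logarithm.

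## 4. Perfect simulation algorithm

To decide whether $p$ is good one needs $M_p$, which involves infinitely many variables. A dominating process must be known in finite time, as in Kendall and Møller (2000). Blanchet and Dong (2015) achieve this by locating the finitely many large distant variables. The following device does so without singling out an origin: a variable can be large only if every point it would affect permits it.

**Permits.** Every point $p$ has $W^{\ell+1}$ *slots* of level $\ell$, for each $\ell\ge0$. The indices $a$ with $\ell(a,p)=\ell$ are assigned to distinct slots of that level by a fixed rule. Each slot independently receives a Poisson number of *permits*, of mean $W^{-20(\ell+1)}$. The total number at $p$ is Poisson with mean $1/(W^{19}-1)$, so all the permits of $p$ can be generated at once.

Each index $a$ undergoes a sequence of tests. Test $0$ is a private coin with success probability $W^{-20}$. Test $\ell+1$ succeeds if every point with $\ell(a,p)=\ell$ has a permit in the slot of $a$. Let $G_a$ be the number of successes before the first failure. Every test after the first involves at least one point, so $\mathbb P(G_a\ge g)\le W^{-20g}$.

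A slot of level $i$ is occupied with probability at least $W^{-21(i+1)}$. As $W\ge8$,
$$
-\log\mathbb P(G_a\ge\ell+2)\le20\log W+21\sum_{i=0}^\ell W^{i+1}(i+1)\log W\le24W^{2\ell+2}\le\tfrac12W^{2\ell+4}.
$$
Hence a standard normal exceeds $W^{\ell+2}$ in absolute value with probability at most $\mathbb P(G_a\ge\ell+2)$.

When $G_a=g$, draw $U_a$ uniformly between $\mathbb P(G_a>g)$ and $\mathbb P(G_a\ge g)$. Define $\xi_a$ by $2(1-\Phi(|\xi_a|))=U_a$, with an independent symmetric sign. Each $U_a$ is uniform on $(0,1)$, and different indices use different slots. So the $\xi_a$ are independent standard normals, as Section 3 requires.

Moreover $|\xi_a|>W^{\ell+2}$ forces $G_a\ge\ell+2$. Thus only the finitely many indices holding a permit from $p$ can raise $M_p$ above $W^2$.

**Perfect simulation algorithm.** Random variables are generated when first needed and then stored. The recursion explores a clan of ancestors, as in Häggström and Steif (2000) and Ferrari, Fernández and Garcia (2002).

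```
function value(p):                                  p = (n,k)
    compute M_p from the permits of p
    run the reference trajectory near k to obtain its mean m at p
    if p is good, return Q_k(m, xi'_p)
    for each parent q of p, set x_q <- value(q)
    run epoch n near k, starting from the values x_q
    return the value obtained at p
```

To sample a finite set $\Lambda$, call `value` at the points $(0,j)$ with $j$ within distance one of $\Lambda$. Compute their reference trajectory jointly. Then perform the updates of time $1$ in $\Lambda\cap S_1$.

We count as one operation each arithmetic step, memory access or uniform draw, and each evaluation of $\exp,\log,\Phi$ or $\Phi^{-1}$. Let $\Lambda^r$ be the set of sites within distance $r$ of $\Lambda$.

**Theorem 2.** *Assume (3). The algorithm stops almost surely, and its output has the law of $\mu$ on $\Lambda$. The expected number of operations is*
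$$
O\Big(T\sum_{k\in\Lambda^{T+1}}(1+\deg k)\Big),
$$
*with a universal constant. For $\Lambda=\{k\}$ and $l\ge1$, the probability that it reads a variable stored farther than $3lT$ from $k$ is at most $W^{-l}$.*

**Proof.** Recursive calls follow bad paths, so the algorithm stops by Lemma 4. By Lemma 3(ii) it returns $\zeta_1$ on $\Lambda$.

Test $g\ge1$ of an index is performed with probability at most $W^{-20g}$. Its cost, including the listing of points and slots, is independent of the earlier tests and has $L^4$ norm $O(W^{3g})$. So the cost of generating $\xi_a$ has $L^4$ norm $O(1)$.

An occupied slot of level $\ell$ costs $O(W^{2(\ell+1)})$ to identify, plus the generation of one normal variable. By Hölder's inequality, the cost of computing $M_p$ has $L^2$ norm
$$
O\Big(1+\sum_{\ell\ge0}W^{\ell+1}\,W^{-5(\ell+1)}\,W^{2(\ell+1)}\Big)=O(1).
$$
The work of one call, excluding its recursive calls, therefore has $L^2$ norm $O(W^2)$.

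An initial call has at most $W^l$ possible descendants at depth $l\ge1$. Each occurs with probability at most $W^{-6l}$. By the Cauchy–Schwarz inequality their total expected cost is $O(\sum_{l\ge1}W^lW^{-3l}W^2)=O(1)$. The same bound covers rerunning the epoch at a bad initial point. The joint reference trajectory accounts for the stated cost.

For the last claim, consider three events:

- a bad path of $l$ points starts at an initial point;
- a point reached in fewer than $l$ parent steps has a permit of level at least $l$;
- $G_a\ge l$ for an index of lag at most $2l$ from an initial point, or for the update of $k$ at time $1$.

Their probabilities are at most $W^{-5l}$, $4W^{l}W^{-19(l+1)}$ and $3W^{2l+2}W^{-20l}$. The sum is less than $W^{-l}$. Outside these events, every normal variable used lies within distance $2lT$ of $k$. Its tests reach at most $lT$ farther. ∎

## 5. General truncated normal distributions

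**Latent variables.** Now let the graph be arbitrary. Orient each edge $e=(j,k)$ and put
$$
(Cx)_e=|J_{jk}|^{1/2}\big(x_j+\operatorname{sgn}(J_{jk})\,x_k\big),\qquad D_k=1+\sum_j|J_{jk}|,\qquad \bar D=\sup_kD_k .
$$
Then $C'C=D-A$. Also $\bar D\le V(1)$, since $|J_{jk}|\le1$. Given $x$, let the variables $z_e$ be independent with laws $\mathcal N((Cx)_e,1)$.

By Bayes' formula, the law of $x$ is a field if and only if each $x_k$, given $z$ and the other $x_j$, has density proportional to
$$
\exp\big(-D_kx_k^2/2+x_k(h_k+(C'z)_k)\big)\qquad\text{on }B(k).
$$
The converse direction uses the strict positivity of the likelihood of $z$. So the tempered fields for $A$ are exactly the marginals of the tempered fields of an *augmented system* with coordinates $(D^{1/2}x,z)$.

This system is bipartite, with the sites as $S_0$ and the edges as $S_1$. Its quadratic form is $x'Ax+|z-Cx|^2\ge0$. Its balls have at most $V(1)V(r+1)$ elements.

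**Corollary.** *Assume (1). There is exactly one tempered field, and Theorems 1 and 2 hold for the augmented system with any $\rho\in[1/2,1)$ satisfying*
$$
1-\rho^2\le\frac{c}{2\bar D}\,e^{-\bar Dw^2/2}.
$$
*The right side can be replaced by $e^{-\bar Dw^2/2}$ if all $w_k\le w$, and by $\lambda/\bar D$ if $A\succeq\lambda I$.*

*If $S=\mathbb Z^\nu$ and the data are translation invariant, the field is a finitary factor of an i.i.d. field, and the coding radius has an exponential tail. A cube of side at least $T$ is sampled with $O(T)$ expected operations per site, the constant depending on $\nu$ and the range.*

**Proof.** For the augmented system, the square of the norm in (3) is the supremum of $|Cx|^2$ over $x=D^{-1/2}\theta^{1/2}u$ with $|u|=1$. Here $\theta_k=1-e^{-D_kw_k^2/2}$. We have
$$
1-|Cx|^2=\sum_k(1-\theta_k)u_k^2+x'Ax,\qquad \bar D^{-1}\sum_k\theta_ku_k^2\le|x|^2,\qquad x_k^2\le u_k^2 .
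$$
The bounds follow as in Lemma 5.

On $\mathbb Z^\nu$, choose the orientations and the slot rule to be translation invariant. Collect at $k$ all the variables stored at $k$ and at its outgoing edges. These collections are i.i.d., and the algorithm commutes with translations. Theorem 2 gives the radius and the cost. ∎

**The random scan.** We return to the dynamics of FFG, in continuous time: each site is updated at rate one, and there are no latent variables. Let $\gamma_k=e^{-w^2/2}$ if $w_k\le w$, and $\gamma_k=0$ otherwise. Let $\Gamma=\operatorname{diag}(\gamma_k)$, and let $\lambda$ be the bottom of the spectrum of $A+\Gamma$. By (1), $0<\lambda\le2$. Put $\Delta=V(1)$.

**Theorem 3.** *Assume (1), and let $\mu_t$ be the law of the random-scan sampler at time $t\ge1$. Suppose that $\mathbb Ex_k^2\le\beta^2$ for all $k$, under both $\mu_0$ and $\mu$. With $r=\lceil e^2\Delta t\rceil$, the total variation distance between $\mu_t$ and $\mu$ on a finite set $\Lambda$ is*
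$$
O\big(\Delta^{3/2}(1+\beta)\,|\Lambda|\,t\,V(r)^{1/2}e^{-\lambda t/8}\big).
$$
*In particular $\mu$ is the only tempered invariant law.*

**Proof.** Run copies from $\mu_0$ and from the invariant law $\mu$, with the same clocks. For a site outside $\Lambda^r$ to influence $k\in\Lambda$, a path of $r$ sites must be updated in order. This has probability at most $(\Delta t)^r/r!\le e^{-t}$. So, with an error of at most $2|\Lambda|e^{-t}$, we may freeze both copies at $0$ outside $\Lambda^r$.

Use ordinary updates with common variables, except in $\Lambda$ after time $t/2$. There the second copy takes $X'$, with $\bar m$ equal to its own mean, and the first copy takes $\hat Q$. Call $\hat Q\ne X'$ a *failure*.

Let $\delta$ be the difference of the copies. Until a failure, an update at $k$ replaces $\delta_k$ by $\vartheta(J\delta)_k$, where $0\le\vartheta\le1/(1+\gamma_k)$ by Lemma 1. Define
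$$
N=\delta'(A+\Gamma)\delta+\delta'(I+\Gamma)\delta ,
$$
and set $N=0$ after a failure. A similar function appears for randomized coordinate descent in Lu and Xiao (2015).

The terms of $N$ containing $\delta_k$ add up to $2\delta_k((A+\Gamma)\delta)_k$. After the update they equal
$$
2\vartheta\big(\vartheta(1+\gamma_k)-1\big)(J\delta)_k^2\le0 .
$$
Summing over $k$, the drift of $N$ is at most $-2\delta'(A+\Gamma)\delta\le-\lambda N/2$. Therefore
$$
\mathbb EN_s\le e^{-\lambda s/2}\,\mathbb EN_0,\qquad \mathbb EN_0\le4(\Delta+4)\beta^2|\Lambda|V(r).
$$

By Lemma 2, an update at $k$ fails with probability at most $\min\{1,v(v+2)\}\le3v$, where $v=|(J\delta)_k|$. Since $\|J\|\le\Delta$, and $|\delta|^2\le N$ before a failure, the probability of a failure is at most
$$
3\Delta|\Lambda|^{1/2}\int_{t/2}^t(\mathbb EN_s)^{1/2}ds .
$$
If there is no failure and every site of $\Lambda$ is updated after time $t/2$, the copies agree on $\Lambda$. Some site of $\Lambda$ is missed with probability at most $|\Lambda|e^{-t/2}$. Adding the three errors proves the bound. ∎

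**Remark.** In the setting of FFG, $|S|=d$ and all $w_k\le w$. Then the distance between $P_t(x,\cdot)$ and $\mu$ is at most $1/4$ for every $x$, at a time $t=O(\lambda^{-1}\log(d(2+w)/\lambda))$.

Choose $0\le f_x\le1$ with $f_x\mu\le P_t(x,\cdot)$ and $\mu(f_x)\ge3/4$. Reversibility gives
$$
P_{2t}(x,F)\ge\int_FP_tf_x\,d\mu\ge\mu(F)/2 .
$$
Apply the multigamma coupler of Murdoch and Green (1998) to blocks of length $2t$. All initial configurations then merge after $O(\lambda^{-1}d\log(d(2+w)/\lambda))$ updates on average. This last coupling is an existence statement; the algorithm is that of Section 4.

## 6. Comparisons and comments on other methods

**The lattice model of FFG.** Consider the weight $\exp(-\beta\sum_{\{j,k\}}(x_j-x_k)^2)$, summed over nearest-neighbor pairs of $\mathbb Z^\nu$, with spins in an interval of length $\ell$. The percolation argument of FFG needs the overlap of the conditional laws to exceed $1-1/(2\nu)$. Theorems 1 and 2 apply for every $\beta$ and $\ell$, with $\rho=\max\{1/2,\,1-e^{-2\nu\beta\ell^2}\}$.

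For their tridiagonal example on $[0,1]^d$, the experiments of FFG suggest a cost of order $(d\log d)^2$. Theorem 2 proves $O(d)$, although the smallest eigenvalue of $A$ is of order $d^{-2}$.

**Frustrated interactions.** Bounds based on monotonicity or on row sums replace $J$ by the matrix of its absolute values. Condition (3) keeps the cancellations. The Corollary covers, for example, the membrane model between two walls, whose precision matrix is the square of the Laplacian. That matrix is neither ferromagnetic nor diagonally dominant.

**The rate.** For a finite untruncated bipartite system, two trajectories have normal laws with the same covariance. Their means can differ by order $\|J\|^t$. So the exponent in (8) is optimal up to the factor $1/2$.

**Infinite range.** The uniqueness theorem of Ferrari and Grynberg (2008) allows summable interactions. The contraction used above removes its ferromagnetic assumption.

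**Proposition.** *Let $S=\mathbb Z^\nu$ and $A\succeq0$. Suppose that $|J_{jk}|\le f(j-k)$ with $f$ summable, and that all $w_k\le w<\infty$. Then there is exactly one field.*

**Proof.** Existence follows by compactness. The Bayes computation of Section 5 remains valid, because $\sum_eC_{ek}^2<\infty$ makes the laws of $z$ for different values of $x_k$ equivalent. So every field is invariant under a sweep of the augmented sampler.

With ordinary updates and common variables, a sweep maps the rescaled difference $\delta$ to $\Theta H\delta$. Here $H=I-D^{-1/2}AD^{-1/2}$ satisfies $0\preceq H\preceq I$, and $\Theta$ is diagonal with entries in $[0,1-e^{-\bar Dw^2/2}]$.

For $\alpha>0$, put $\phi_u(k)=e^{-\alpha|k-u|}$ and $\|\delta\|_*=\sup_u|\phi_u\delta|$, the product being coordinatewise. This norm is finite on bounded vectors and dominates every coordinate. Since
$$
|\phi_u(k+v)-\phi_u(k)|\le\min\{1,\alpha|v|\}\,\big(\phi_{u-v}(k)+\phi_u(k)\big),
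$$
commuting $\phi_u$ with $H$ gives
$$
\|H\delta\|_*\le\Big(1+2\sum_vf(v)\min\{1,\alpha|v|\}\Big)\|\delta\|_* .
$$
The sum tends to zero with $\alpha$. For small $\alpha$ a sweep is therefore a strict contraction, and any two fields coincide. ∎

## 7. Final remarks

Three facts drive the construction. On a bipartite graph, the quantile coupling is nonexpansive in the Euclidean norm for every realization of the noise. A bounded interval makes it a strict contraction, so the walls play the role of a mass. After a long contraction, one Metropolis step merges all trajectories at all but a sparse set of sites.

Some cases are not covered. In infinite volume we prove convergence of the random scan, but not simultaneous coalescence of all its initial configurations. For infinite range we prove only uniqueness. Hypothesis (1) excludes an infinite massless field above a single wall, where any contraction must depend on the height of the field. The numerical constants in (4) have not been optimized.
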